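# Exact Thresholds and Optimal Rates for Mean and Variance Changes under a Smooth Trend

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent observations whose mean is Sobolev smooth of order $m$ apart from one jump, and whose variance changes once. We determine the smallest mean jump that can be located, with its exact constant and the limiting minimax probability of success across the critical window. The two changes interact: a nearby variance change lowers the constant, and it can remove the logarithmic factor from the detection boundary. One procedure attains the exact threshold without knowing the smoothness order, the Sobolev radius, the variances or the distance between the changes. Above the threshold we obtain minimax rates for both locations and for the jump size. The last of these has a cube-root regime when $m\ge2$. The errors need only have bounded moments of some order above four.

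## 1 Introduction

Change-point theory is most complete when the data are stationary between changes. Optimal rates are then known for the mean (Verzelen et al., 2023), for testing the variance (Moen, 2024) and for general moments (Luo et al., 2026). An unknown smooth trend alters the problem, because the trend can both hide a small jump and imitate one.

For a jump of fixed size in a smooth curve, localization within $O_P(1)$ observations is classical (Korostelev, 1987; Loader, 1996; Müller & Song, 1997; Gijbels et al., 1999). Spokoiny (1998) localizes adaptively with a logarithmic loss, and Oudshoorn (1998) estimates the curve itself optimally. Wu & Zhou (2019) allow many shrinking jumps and dependent errors, and reach jumps of order $n^{-1/3}$ up to logarithms. Exact constants are known for testing a smooth signal against zero in supremum norm (Lepski & Tsybakov, 2000; Dümbgen & Spokoiny, 2001). Enikeeva et al. (2018) showed that a variance bump helps to detect a mean bump when the baseline, variances and width are known. Cube-root rates caused by a kink appear in parametric threshold regression (Hidalgo et al., 2019; Chen, 2021).

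The closest work is Anonymous (2026), which extends Gao et al. (2019) to the model studied here. Its Theorem 4.1 assumes Gaussian errors, periodic trends and changes of fixed size, and gives the error $O_P((\log n)^4(\log\log n)^2)$ for both locations. Its bound for the jump size is $n^{-(2m-1)/(4m+2)}$ at the tuning of its Corollary 4.1, and is never better than $(\log n/n)^{(2m-1)/(4m)}$. We improve that theorem, using different estimators. Our contributions are the following.

1. On the methodological side, we shortlist locations at all distances from the estimated variance change, and check them on a vanishing fraction of held-out data. This gives adaptation at no cost, even inside the critical window.
2. On the theoretical side, we find the exact minimax threshold for locating and detecting the mean jump, including its dependence on the variance change. We also find the minimax rate for the size of a shrinking jump at an unknown location. To our knowledge both results are new, even for constant variance.

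Section 2 states the model, Section 3 the estimators and Section 4 the results. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Model Setup

We observe $y_i=\mu_i+\epsilon_i$ for $1\le i\le n$, where $\epsilon_i=\sigma_i\xi_i$ and

$$\mu_i=\begin{cases}f_-(i/n),& i\le\tau_0,\\ f_+(i/n),& i>\tau_0,\end{cases}\qquad \sigma_i=\begin{cases}\sigma,& i\le\tau_1,\\ \delta,& i>\tau_1.\end{cases}$$

The sizes of the changes are $\kappa=(f_+-f_-)(\tau_0/n)$ and $\Delta=\delta^2-\sigma^2$. Evaluating $f_+$ at $(\tau_0+1)/n$ instead would change $\kappa$ by $O(n^{-1/2})$, which is negligible throughout. Let $J(f)=\int_0^1(f^{(m)})^2$.

Fix integers $1\le m\le M$ and constants $L>0$, $p>4$, $c_0\in(0,1/2)$ and $B\ge E|N(0,1)|^p$. Let $\Theta_n$ be the set of all configurations $\theta$ that satisfy the following.

- **(A1)** $c_0n\le\tau_0,\tau_1\le(1-c_0)n$.
- **(A2)** $f_\pm$ lie in the Sobolev space of order $m$ on $[0,1]$, with $J(f_-)+J(f_+)\le L^2$ and $\|f_\pm\|_\infty\le B$.
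- **(A3)** $\sigma,\delta\in[1/B,B]$. The $\xi_i$ are independent, with mean 0, variance 1 and $E|\xi_i|^p\le B$.

Every component of $\theta$ may depend on $n$. We write

$$\ell=\log n,\qquad b_0=n^{1-1/(2m)},\qquad a=1/\sin(\pi/2m),$$

and set $\Delta^{-2}=\infty$ when $\Delta=0$. The standard normal distribution function is $\Phi$.

## 3 Method

Put $q=\lceil\ell^{3/4}\rceil$. The multiples of $q$ form the verification set $\mathcal V$, and the other indices form the screening set $\mathcal S$. Ties are broken by a fixed rule.

**Algorithm 1: Joint estimation**

- **Step 1.** Compute $\widehat\tau_1,\widehat\sigma^2,\widehat\delta^2$ from $\mathcal S$ (Section 3.3).
- **Step 2.** Compute $\widehat\tau_0$ and $\widehat\kappa$ (Section 3.2).
- **Step 3.** Compute $\widehat\mu$ (Section 3.1).

The location estimates use only the data and the upper bound $M$. The estimates $\widehat\kappa$ and $\widehat\mu$ also use $m$. From now on, *polynomial* means a polynomial of degree less than $M$.

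### 3.1 Mean Function Estimation

Let $N_f=\lceil n^{1/(2m+1)}\rceil$. Cut the index set at the points $\lfloor jn/N_f\rfloor$ and at one further point $k$. Let $\mathcal F_k$ be the space of vectors that are polynomial on each piece. We define $\widehat\mu$ as the least squares fit over $\bigcup_k\mathcal F_k$.

### 3.2 Mean Change-Point Detection Given $\widehat\tau_1$

Appendix A defines an exponentially decaying kernel $K_{m'}$ on $[0,\infty)$ for each order $m'$. For example, $K_1(v)=e^{-v}$ and $K_2(v)=\sqrt2e^{-v/\sqrt2}\cos(v/\sqrt2)$. Put $\psi_{m'}(v)=K_{m'}(v)$ for $v>0$ and $\psi_{m'}(v)=-K_{m'}(-v)$ for $v\le0$. The screening statistic is

$$T_{m',b}(k)=\frac1b\sum_{i\in\mathcal S,\ |i-k|\le\ell^2b}\psi_{m'}\Big(\frac{i-k}{b}\Big)y_i .$$

The bandwidth $b$ ranges over $\mathcal B=\{(1+1/\ell)^j:j\in\mathbb N\}\cap[\sqrt n,n]$. The *cells* at bandwidth $b$ are the intervals $((j-1)b,jb]$. The *shells* are $\{\widehat\tau_1\}$ and the one-sided sets $\{1\le k\le n:2^j\le\pm(k-\widehat\tau_1)<2^{j+1}\}$, $j\ge0$.

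To define the verification statistic, fit one polynomial by least squares on $\mathcal V\cap(k,k+w]$ and another on $\mathcal V\cap(k-w,k]$. Let $V_w(k)$ be the first minus the second, evaluated at $k$. Let $V^{\rm all}_w(k)$ be the same contrast computed from all observations in the two windows.

**Algorithm 2: Mean change-point detection**

- **Step 1 (screening).** For every $b\in\mathcal B$, $m'\le M$ and shell $A$, give each cell $Q$ that meets $A$ the score $\max_{k\in A\cap Q}|T_{m',b}(k)|$. Keep the $\lceil\ell^5\rceil$ best cells, or all of them if there are fewer. Let $\mathcal C_b$ be the union of the cells kept at bandwidth $b$.
- **Step 2 (verification).** Put $w_b=\lceil b\ell^{-1/8}\rceil$. Let $\widehat b$ be the smallest $b$ for which some integer $k\in\mathcal C_b\cap[2w_b,n-2w_b]$ satisfies
$$\sqrt{w_b/q}\,|V_{w_b}(k)|>\log\ell .$$
Call this point $\widetilde k$ and put $\widehat w=w_{\widehat b}$. If there is none, return $\widehat b=\infty$ and $\widehat\tau_0=\lfloor n/2\rfloor$.
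- **Step 3 (refinement).** On $(\widetilde k-2\widehat w,\widetilde k+2\widehat w]$, fit two polynomials to all observations by least squares, with a free break in $[\widetilde k-\widehat w,\widetilde k+\widehat w]$. Let $\widehat\tau_0$ be the fitted break.

Finally put $\widehat\kappa=V^{\rm all}_{b_0}(\widehat\tau_0)$, or $0$ if the windows leave the sample.

Screening followed by a check on fresh data is borrowed from Wasserman & Roeder (2009). Choosing the narrowest significant window follows Baranowski et al. (2019), and local refitting follows Müller & Song (1997) and Gijbels et al. (1999). The combination is sharp here because a function in a Sobolev ball can imitate a critical jump in only polylogarithmically many cells.

### 3.3 Variance Change-Point Detection

We remove the trend by differencing, as in Rice (1984). List $\mathcal S$ as $i_1<i_2<\cdots$, and put $N_v=\lfloor|\mathcal S|/2\rfloor$ and

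$$v_j=\tfrac12(y_{i_{2j}}-y_{i_{2j-1}})^2\quad(j\le N_v),\qquad G(k)=\sum_{j\le k}(\bar v-v_j).$$

Let $\widehat\jmath$ maximize $|G(k)|$ over $1\le k<N_v$, and set $\widehat\tau_1=i_{2\widehat\jmath}$. The estimates $\widehat\sigma^2$ and $\widehat\delta^2$ are the averages of $v_j$ over $j\le\widehat\jmath$ and over $j>\widehat\jmath$.

## 4 Theoretical Results

We give convergence rates, matching lower bounds and the detection boundary. The threshold for noise level $s$ and search range $R>b_0$ is

$$\kappa_n(x;s,R)=c_mL^{\frac1{2m}}\left\{\frac{s}{\sqrt n}\Big(\sqrt{2\log(R/b_0)}+x\Big)\right\}^{1-\frac1{2m}},\qquad c_m=\frac{2\sqrt{m/\sin(\pi/2m)}}{(2m-1)^{(2m-1)/(4m)}} .$$

Fix any $\rho\in(1-\frac1{2m},1]$; the algorithm does not use it. Define

$$s(\theta)=\min(\sigma_{\tau_0},\sigma_{\tau_0+1}),\qquad R(\theta)=\min\{n,\max(|\tau_0-\tau_1|,\Delta^{-2},n^\rho)\}.$$

Let $\Theta_n(x)$ consist of those $\theta\in\Theta_n$ with $|\kappa|\ge\kappa_n(x;s(\theta),R(\theta))$. Put

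$$r_n(\kappa)=n^{-\frac{2m-1}{4m}}+\min\Big\{\frac1{n\kappa^2},\,n^{-1/3}\Big\}.$$

**Theorem 4.1 (Convergence Rates of Parameter Estimates).** *The estimates of Algorithm 1 satisfy the following.*

*(a) There is a constant $C$ such that, for all $x\in\mathbb R$ and $u\ge1$,*

$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta_n(x)}P_\theta\Big(|\widehat\tau_0-\tau_0|\le\frac u{\kappa^2},\ \ |\widehat\kappa-\kappa|\le Cu\,r_n(\kappa)\Big)\ge\Phi(x)-\frac Cu .$$

*(b) Uniformly over $\Theta_n$, with no condition on $\kappa$,*

$$|\widehat\tau_1-\tau_1|=O_P(\Delta^{-2}),\qquad \frac1n\sum_{i=1}^n(\widehat\mu_i-\mu_i)^2=O_P\big(n^{-\frac{2m}{2m+1}}\big).$$

*If $n\Delta^2\to\infty$, then also $|\widehat\sigma^2-\sigma^2|+|\widehat\delta^2-\delta^2|=O_P(n^{-1/2})$.*

**Corollary 4.1.** *If $|\kappa|\ge(1+\eta)\kappa_n(0;s(\theta),R(\theta))$ for a fixed $\eta>0$, then $|\widehat\tau_0-\tau_0|=O_P(\kappa^{-2})$ and $|\widehat\kappa-\kappa|=O_P(r_n(\kappa))$. In particular, for fixed nonzero $\kappa$ and $\Delta$,*

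$$|\widehat\tau_0-\tau_0|+|\widehat\tau_1-\tau_1|=O_P(1),\qquad|\widehat\kappa-\kappa|=O_P\big(n^{-\frac{2m-1}{4m}}\big).$$

Thus the three bounds of Anonymous (2026) for $\tau_0,\tau_1,\kappa$ all improve, without Gaussianity or periodicity. The rates for the mean function and the variances were already optimal and are retained.

For the converse results, prescribe $\sigma,\delta\in[1/B,B]$ and $D\ge0$, all possibly depending on $n$. Let $\mathcal M_n(\underline\kappa)$ be the set of $\theta\in\Theta_n$ with these variances, with $0\le\tau_1-\tau_0\le D$ and with $|\kappa|\ge\underline\kappa$. Put

$$R_n=\min\{n,\max(D,\Delta^{-2})\}.$$

For the opposite order of the two changes, the same results and proofs apply with $\delta$ in place of $\sigma$. Competing procedures may know $m,L,\sigma,\delta$ and $D$. All lower bounds hold already for Gaussian errors.

**Theorem 4.2 (Optimality of the Estimates).**

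*(a) Suppose $R_n\ge n^\rho$ and let $\underline\kappa=\kappa_n(x;\sigma,R_n)$. If $d_n\underline\kappa^2\to\infty$ and $d_n/R_n\to0$, then*

$$\sup_{\widetilde\tau}\ \inf_{\theta\in\mathcal M_n(\underline\kappa)}P_\theta(|\widetilde\tau-\tau_0|\le d_n)\longrightarrow\Phi(x),$$

*where the supremum is over all estimators. The estimator $\widehat\tau_0$ attains this limit.*

*(b) Let $0<\underline\kappa\le1$ and $n\underline\kappa^2\to\infty$. Uniformly over $\{\theta\in\Theta_n:|\kappa|\ge\underline\kappa\}$, no estimator of $\tau_0$ has error $o_P(\underline\kappa^{-2})$, and no estimator of $\kappa$ has error $o_P(r_n(\underline\kappa))$. For prescribed variances with $n\Delta^2\to\infty$, no estimator of $\tau_1$ has uniform error $o_P(\Delta^{-2})$.*

Part (a) describes an abrupt transition. Slightly above the threshold, the error has the same order as for a known trend. Slightly below it, no estimator improves in the worst case on the order $R_n$, which $\widehat\tau_1$ already achieves as a guess for $\tau_0$.

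For testing, let $H_0$ consist of the models satisfying (A1) and (A3) with the prescribed variances, and with $f_-=f_+$, $J(f_-)\le L^2$ and $\|f_-\|_\infty\le B$. Let $\mathcal R_n(\underline\kappa)$ be the smallest possible sum of the worst-case error probabilities for testing $H_0$ against $\mathcal M_n(\underline\kappa)$.

**Theorem 4.3 (Detection Boundary for the Mean Change).**

*(a) If $R_n\ge n^\rho$, then $\mathcal R_n(\kappa_n(x;\sigma,R_n))\to1-\Phi(x)$. The limit is attained by rejecting when $\widehat b\le\bar b:=b_0(\ell\log\ell)^{1/(2m)}$.*

*(b) For arbitrary $R_n$, put $\kappa_n^\circ=\{\log(e+R_n/b_0)/n\}^{(2m-1)/(4m)}$. For each $\alpha\in(0,1)$ there are constants $A_1,A_2>0$ such that $\mathcal R_n(A_1\kappa_n^\circ)\ge1-\alpha$ and $\mathcal R_n(A_2\kappa_n^\circ)\le\alpha$ for all large $n$.*

When the two locations are unrelated ($D=n$), the threshold is

$$c_mL^{1/(2m)}\Big(\frac1m\cdot\frac{\sigma^2\log n}{n}\Big)^{(2m-1)/(4m)},$$

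which equals $2\sqrt{L\sigma}\,(\log n/n)^{1/4}$ for $m=1$. Now let the changes coincide, with $|\Delta|=n^{-\gamma}$.

- For $\gamma\ge1/2$, the threshold is unchanged.
- For $\frac{2m-1}{4m}<\gamma<\frac12$, the factor $1/m$ becomes $1/m-2+4\gamma$.
- For $\gamma\le\frac{2m-1}{4m}$, the logarithm disappears from the detection boundary.

## 5 Conclusion and Discussion

Under a Sobolev trend, a variance change helps to find a mean jump by shortening the range that must be searched. Theorems 4.1–4.3 quantify this effect and give optimal rates above the resulting threshold.

There are three limitations. First, we treat independent errors and one change of each type. Second, when $R_n/b_0$ grows more slowly than every power of $n$, we determine only the order of the detection boundary, using a test that knows the class. Third, the logarithmic tuning constants were chosen for the proofs. The asymptotics are slow, and we make no claim about finite-sample performance.

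## A Theoretical Background of the Jump Kernel

Let $\omega_j=\exp\{\mathrm i\pi(2j+m-1)/(2m)\}$ for $1\le j\le m$. Let $U$ solve

$$\prod_{j=1}^m\Big(\frac d{dv}-\omega_j\Big)U=0,\qquad U^{(j)}(0)=0\ \ (j<m-1),\qquad U^{(m-1)}(0)=1.$$

Define $K=K_m=-U^{(m)}$ and $\psi=\psi_m$. The roots are closed under conjugation and have negative real parts. Hence $K$ is real, and it decays exponentially together with all its derivatives.

The kernel $K$ is extremal in the half-line inequality $g(0)^2\le a(\|g\|_2^2+\|g^{(m)}\|_2^2)$, whose constant is known (Kalyabin, 2004). Deriving minimax constants from such extremal problems is the approach of Donoho (1994) and Lepski & Tsybakov (2000). We prove the identities that we need. Derivatives of a function with a jump are taken away from the jump.

**Lemma A.1.** *We have $K(0)=a$, $\|\psi\|_2^2=(2m-1)a/m$ and $\|\psi^{(m)}\|_2^2=a/m$. If $g$ is Sobolev of order $m$ on each side of $0$ in $[-Y,Y]$, then*

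$$g(0+)-g(0-)=\int_{-Y}^Y(\psi g+\psi^{(m)}g^{(m)})+O\Big(e^{-cY}\max_{j<m}|g^{(j)}(\pm Y)|\Big).\tag{1}$$

*Proof.* The differential equation at $0$ gives

$$K(0)=-\sum_j\omega_j=\sum_{j=1}^m\sin\frac{(2j-1)\pi}{2m}=a.$$

Since $\omega_j^{2m}=(-1)^{m-1}$, we have $K^{(m)}=(-1)^mU$. Integrating $\int_0^YU^{(m)}g$ by parts $m$ times gives $g(0+)=\int_0^Y(Kg+K^{(m)}g^{(m)})$, up to boundary terms at $Y$. Reflection gives (1).

Let $Y\to\infty$ in the one-sided identity. The choice $g=K$ gives $\|K\|_2^2+\|K^{(m)}\|_2^2=a$. The choice $g(v)=vK'(v)$ gives $-\frac12\|K\|_2^2+(m-\frac12)\|K^{(m)}\|_2^2=0$. Solving these equations and doubling gives the norms. □

## B Proofs of the Main Theorems

### B.1 Regularity Conditions and Conventions

The constants $C,c>0$ depend only on $m,M,L,B,p,c_0,\rho$. All statements hold for large $n$, uniformly in $\theta$. A superscript $\mu$ or $\epsilon$ on a linear statistic denotes its signal or noise part. Let $f$ equal $f_-$ on $[0,\tau_0/n]$ and $f_+$ on $(\tau_0/n,1]$.

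By (A2) and Sobolev interpolation, the derivatives of $f_\pm$ of order below $m$ are bounded by $C$, and $f$ has total variation at most $C$. If $g$ is the Taylor polynomial of degree $m-1$ of $f_\pm$ at $t'$, then Cauchy–Schwarz gives

$$|f_\pm(t)-g(t)|\le|t-t'|^{m-1/2}\,\Big|\int_{t'}^t(f_\pm^{(m)})^2\Big|^{1/2}.\tag{2}$$

For a sequence $e$, let $S_e(j,k)$ be the sum of $e_i$ over $\min(j,k)<i\le\max(j,k)$. Suppose the $e_i$ are independent and centered, with bounded variances. For fixed $k$, $d\ge1$ and $\lambda>0$, the Hájek–Rényi inequality gives

$$P\big(|S_e(k,j)|>\lambda\max(|j-k|,d)\text{ for some }j\big)\le\frac C{\lambda^2}\sum_{i\ge1}\frac1{\max(i,d)^2}\le\frac C{\lambda^2d}.\tag{3}$$

Its use for change-point localization follows Bai (1994).

### B.2 Technical Lemmas

**Lemma B.1.** *Let $X$ consist of $N\ge M$ equally spaced points. Let $I\supset X$ be an interval of length at most $10N$ spacings, and let $e^*$ be the largest absolute partial sum of $(e_i)_{i\in X}$. Every polynomial $\phi$ satisfies*

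$$\sup_I|\phi|\le C\Big(\frac1N\sum_X\phi^2\Big)^{1/2},\qquad\Big|\sum_Xe_i\phi(i)\Big|\le Ce^*\Big(\frac1N\sum_X\phi^2\Big)^{1/2}.$$

*The least squares polynomial $\widehat\phi$ fitted to $e$ satisfies $\sup_I|\widehat\phi|\le Ce^*/N$. Here $C$ depends only on $M$.*

*Proof.* Rescale $X$ to $\{j/N:1\le j\le N\}$. The normalized Gram matrices of the monomials are positive definite for $N\ge M$ and converge to the Hilbert matrix. Their least eigenvalues are therefore bounded below. It follows that $\sup_I|\phi|+\int_I|\phi'|\le C(N^{-1}\sum_X\phi^2)^{1/2}$. This is the first claim, and summation by parts gives the second. The third follows from the first two and $\sum\widehat\phi^2=\sum e_i\widehat\phi(i)$. □

**Lemma B.2.** *Let $k_0,\tau$ and $w\ge M$ be integers with $|\tau-k_0|\le w$. On $(k_0-2w,k_0+2w]$, suppose that $y_i=g_-(i)+e_i$ for $i\le\tau$ and $y_i=g_+(i)+e_i$ for $i>\tau$, where $g_\pm$ are polynomials. Put*

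$$H(d)=\sup_{|t-\tau|\le d}|g_+(t)-g_-(t)|.$$

*There is $\eta_0=\eta_0(M)>0$ with the following property. If $d\ge M$, $H(d)>0$ and*

$$|S_e(\tau,j)|\le\eta_0H(d)\max(|j-\tau|,d)\qquad\text{for all }|j-k_0|\le2w,\tag{4}$$

*then every least squares break in $[k_0-w,k_0+w]$ is within $d$ of $\tau$.*

*Proof.* We may assume $d<2w$. Let $\widetilde g$ be the fit with break $\tau$, with pieces $\widetilde g_\pm$ and residuals $\widetilde e$. Each side of $\tau$ has between $w$ and $3w$ points. By Lemma B.1, $|\widetilde g_\pm-g_\pm|\le C\eta_0H(d)$ on $|t-\tau|\le3w$. Hence $\widetilde e$ satisfies (4) with $C\eta_0$ in place of $\eta_0$.

Let $\phi$ have polynomial pieces $\phi_\pm$ and an admissible break $\tau+j$ with $j>d$. Breaks on the left are handled symmetrically. Put $\Gamma=\|\phi-\widetilde g\|_2$, the Euclidean norm on the window.

Apply Lemma B.1 to the first $w$ points, to the last $w$ points, and to $(\tau,\tau+j]$. Since $j\le2w$, this gives

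$$|\phi_--\widetilde g_-|+|\phi_+-\widetilde g_+|+|\phi_--\widetilde g_+|\le C\Gamma/\sqrt j\qquad\text{on }|t-\tau|\le j.$$

So both $|\phi_+-\phi_-|$ and $|\widetilde g_+-\widetilde g_-|$ are at most $C\Gamma/\sqrt j$ there. For small $\eta_0$, the latter bound implies $0<H(d)\le C\Gamma/\sqrt j$.

The residuals are orthogonal to all piecewise polynomials with break $\tau$. By Lemma B.1,

$$|\langle\widetilde e,\phi-\widetilde g\rangle|=\Big|\sum_{\tau<i\le\tau+j}\widetilde e_i(\phi_+-\phi_-)(i)\Big|\le C\eta_0H(d)\sqrt j\,\Gamma\le C\eta_0\Gamma^2 .$$

Therefore $\|y-\phi\|_2^2-\|\widetilde e\|_2^2\ge(1-C\eta_0)\Gamma^2>0$ for small $\eta_0$. □

**Lemma B.3.** *Fix $\beta\in(1/p,1/4)$ and put $\bar\xi_i=\xi_i1\{|\xi_i|\le n^\beta\}$. With probability $1-o(1)$, $\bar\xi_i=\xi_i$ for all $i$. If deterministic weights satisfy $\sum\lambda_i^2\le v^2$ and $\max|\lambda_i|\le v\ell^2n^{-1/4}$, then*

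$$P\Big(\max_j\Big|\sum_{i\le j}\lambda_i\bar\xi_i\Big|>tv\Big)\le3e^{-t^2/2}\qquad(1\le t\le\ell).$$

*Proof.* The first event fails with probability at most $Bn^{1-p\beta}$. Also $|E\bar\xi_i|\le Bn^{-\beta(p-1)}\le Bn^{-3/4}$, so centering changes each partial sum by at most $Bvn^{-1/4}$. Put $t'=t-Bn^{-1/4}$. Bernstein's maximal inequality bounds the probability by

$$2\exp\Big\{-\frac{t'^2}{2(1+\ell^3n^{\beta-1/4})}\Big\}=2e^{-t^2/2+o(1)}.\qquad\square$$

We always take union bounds for the $\bar\xi_i$, and then discard once the event that some $\bar\xi_i\ne\xi_i$.

**Lemma B.4.** *Let $b\in\mathcal B$ and $\ell^2b<k<n-\ell^2b$. Let $E(k)$ be the integral of $(f^{(m)})^2$ over $|t-k/n|\le\ell^2b/n$. Then*

$$\frac1b\sum_{i\in\mathcal S,\ |i-k|\le\ell^2b}\psi^2\Big(\frac{i-k}b\Big)=\Big(1-\frac1q\Big)\|\psi\|_2^2+O(1/b).\tag{5}$$

*If $k=\tau_0$ or $|k-\tau_0|>\ell^2b$, then*

$$\Big|T^\mu_{m,b}(k)-\Big(1-\frac1q\Big)\kappa1\{k=\tau_0\}\Big|\le\sqrt{a/m}\,(b/n)^{m-1/2}E(k)^{1/2}+C/b.\tag{6}$$

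*Proof.* Let $F$ have compact support and bounded variation. Its sums over $\mathbb Z$ and over $q\mathbb Z$ differ from $\int F$ and $q^{-1}\int F$, respectively, by at most its total variation. The summands in (5) and in $bT^\mu_{m,b}(k)$ come from functions of total variation at most $C$. This proves (5) and reduces (6) to an integral. Now apply (1) with $g(v)=f((k+bv)/n)$ and $Y=\ell^2$, and use Cauchy–Schwarz with $\|g^{(m)}\|_2=(b/n)^{m-1/2}E(k)^{1/2}$. □

### B.3 Proof of Theorem 4.1

Parts I and VI prove (b). Parts II–V prove (a).

**I. The variance change-point and the variances.** We may assume $\Delta\ne0$. Let $j_1=\max\{j:i_{2j}\le\tau_1\}$ and write $v_j=\sigma^2+\Delta1\{j>j_1\}+e_j$. The $e_j$ are independent with bounded variances. At most one pair straddles $\tau_1$, and $f$ has bounded variation, so $\sum_j|Ee_j|\le C$.

Fix a small $\eta>0$ and put $d=u/\Delta^2$. For $u$ above a constant, (3) shows that with probability at least $1-C/u$,

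$$|S_e(j_1,k)|\le\eta|\Delta|\max(|k-j_1|,d)\qquad(0\le k\le N_v).$$

We claim that $|\widehat\jmath-j_1|\le d$ on this event. We may assume $d\le N_v$ and, by changing the sign of $G$, that $\Delta>0$. Write $G=\Delta G_0+G_1$, where $G_0(k)=\min(k,j_1)-kj_1/N_v\ge0$. By (A1),

$$G_0(j_1)\ge cN_v,\qquad G_0(j_1)-G_0(k)\ge c|k-j_1|.$$

On the event we have $|\bar e|\le2\eta\Delta$, and hence

$$|G_1(k)-G_1(j_1)|\le3\eta\Delta\max(|k-j_1|,d),\qquad|G_1(k)|\le6\eta\Delta N_v .$$

For small $\eta$ and $|k-j_1|>d$, both $G(j_1)-G(k)$ and $G(j_1)+G(k)$ are therefore positive. This proves the claim. Since $|\widehat\tau_1-\tau_1|\le4(|\widehat\jmath-j_1|+1)$, we obtain

$$P(|\widehat\tau_1-\tau_1|>u/\Delta^2)\le C/u\qquad\text{for all }u\ge1.\tag{7}$$

If $n\Delta^2\to\infty$, both estimated segments have length at least $cn$ with probability tending to one. Each variance estimate then has error at most

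$$\frac Cn\Big(\max_k|S_e(0,k)|+|\Delta|\,|\widehat\jmath-j_1|\Big)=O_P(n^{-1/2}).$$

**II. Screening retains $\tau_0$.** Let $\theta\in\Theta_n(x)$. Write $s=s(\theta)$, $R=R(\theta)$, $\kappa_n=\kappa_n(x;s,R)$ and $z=\sqrt{2\log(R/b_0)}\asymp\sqrt\ell$. Define $h$ by

$$h^m=\frac{s(z+x)}{L\sqrt{(2m-1)n}},\qquad\text{so that}\qquad\kappa_n=2\sqrt{am}\,Lh^{m-1/2}.\tag{8}$$

Choose $b^*\in\mathcal B$ with $nh\le b^*\le(1+1/\ell)nh$. Then $b^*\asymp b_0\ell^{1/(2m)}$ and $\kappa_n\asymp\sqrt{\ell/b^*}$. We show that

$$P(\tau_0\in\mathcal C_{b^*})\ge\Phi(x)-o(1).\tag{9}$$

In this part write $b=b^*$ and $Z(k)=\sqrt b\,T_{m,b}(k)/(s\|\psi\|_2)$.

*The relevant shell.* By (7), we may work on the event $|\widehat\tau_1-\tau_1|\le\ell\Delta^{-2}$. Let $A$ be the shell containing $\tau_0$. Its diameter is at most $|\tau_0-\widehat\tau_1|\le2\ell R$. Its points lie on one side of $\widehat\tau_1$, at distance at least $|\tau_0-\widehat\tau_1|/2$. There are three cases.

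1. Suppose $\Delta^{-2}\le b$ and $|\tau_0-\tau_1|\le\ell^3b$. Then $A$ meets fewer than $\ell^5$ cells. All are kept, and (9) holds.
2. Suppose $\Delta^{-2}>b$. Then $\sigma_i^2/s^2=1+O(b^{-1/2})$ for every $i$. Put $A^*=\{1\le k\le n:|k-\tau_0|\le2\ell R\}$.
3. Otherwise, let $A^*$ be the part of that set lying on the same side of $\tau_1$ as $\tau_0$, at distance at least $\ell^3b/3$ from $\tau_1$. For $k\in A^*$, every error entering $Z(k)$ has variance $s^2$.

In cases 2 and 3, $A^*$ is a deterministic interval containing $A$. By (5) and $1/q\gg b^{-1/2}$, we have $\operatorname{Var}Z(k)\le1$ on $A^*$; the ends of the sample only remove terms. Also $\operatorname{Var}Z(\tau_0)\to1$.

*The noise maximum.* Take a grid of spacing $\gamma=\lceil b/\ell^2\rceil$ in $A^*$. It has at most $C\ell^3e^{z^2/2}$ points. By Lemma B.3, $|Z^\epsilon|\le z+\ell^{-1/4}$ on the grid, except with probability $C\ell^3\exp(-z\ell^{-1/4})+o(1)=o(1)$.

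Let $W(j)=\sum_{i\in\mathcal S,\,i\le j}\epsilon_i$ for $j\in\mathbb Z$. Lemma B.3 with $t=2\sqrt\ell$, and a union bound over starting points, give

$$\max_{|j-j'|\le\gamma}|W(j)-W(j')|\le C\sqrt{\gamma\ell}$$

with probability $1-o(1)$. By summation by parts, $\sqrt b\,Z^\epsilon(k)=\sum_j\lambda_jW(k+j)$, where the $\lambda_j$ do not depend on $k$ and $\sum|\lambda_j|\le C$. Moving to the nearest grid point thus changes $Z^\epsilon$ by at most $C\ell^{-1/2}$. Hence, with probability $1-o(1)$,

$$\max_{A^*}|Z^\epsilon|\le z+2\ell^{-1/4}.\tag{10}$$

*Competing cells.* Call a cell *bad* if its closed $\ell^2b$-neighborhood contains $0$, $\tau_0$ or $n$. Also call it bad if the integral of $(f^{(m)})^2$ over that neighborhood, rescaled by $1/n$, exceeds $\ell^{-2}$. Each point lies in at most $C\ell^2$ neighborhoods, and the total integral is at most $L^2$. So there are at most $C\ell^4$ bad cells.

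On every other cell, (6) gives $|Z^\mu|\le C\ell^{-1/2}$. Under (10), we therefore have $|Z|\le z+3\ell^{-1/4}$ at all points of $A$ outside the bad cells.

*The true location.* By (6) and (8),

$$|Z^\mu(\tau_0)|\ge\frac{\sqrt{nh}}{s\|\psi\|_2}\,(2m-1)\sqrt{a/m}\,Lh^{m-1/2}\,\{1-O(1/q)\}=(z+x)\{1-O(1/q)\}.$$

This is $z+x-o(1)$, because $z/q\to0$. By the Berry–Esseen theorem, $Z^\epsilon(\tau_0)$ converges uniformly in law to $N(0,1)$. Hence $|Z(\tau_0)|>z+3\ell^{-1/4}$ with probability at least $\Phi(x)-o(1)$. On this event and (10), only bad cells can outrank the cell of $\tau_0$. Since $C\ell^4<\ell^5$, that cell is kept, which proves (9).

**III. Verification.** The sets $\mathcal C_b$ depend only on the screening data, so we condition on those data. There are $O(\ell^2)$ bandwidths and $O(\ell^6)$ kept cells for each. Cover the $w_b$-neighborhood of each kept cell by $O(\ell)$ consecutive intervals of length $w_b$.

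Apply Lemma B.3 with $t^2=20\log\ell$ to the verification errors in each of these $O(\ell^9)$ intervals. Its weight condition holds because $w_b/q\ge\sqrt n/\ell$. Together with Lemma B.1, this shows that with probability $1-o(1)$,

$$\sqrt{w_b/q}\,|V^\epsilon_{w_b}(k)|\le C\sqrt{\log\ell}\quad\text{for every pair }(b,k)\text{ eligible in Step 2}.\tag{11}$$

Suppose $k=\tau_0$ or $|k-\tau_0|\ge w_b$. By (2) and Lemma B.1, for $b\le\bar b=b_0(\ell\log\ell)^{1/(2m)}$,

$$\sqrt{\frac{w_b}q}\,\big|V^\mu_{w_b}(k)-\kappa1\{k=\tau_0\}\big|\le C\sqrt{\frac nq}\Big(\frac{w_b}n\Big)^m\le C\sqrt{\frac n\ell}\Big(\frac bn\Big)^m\le C\sqrt{\log\ell}.\tag{12}$$

So no point with $|k-\tau_0|\ge w_b$ passes Step 2 at a bandwidth $b\le\bar b$. On the other hand, $b^*\le\bar b$ and $\sqrt{w_{b^*}/q}\,|\kappa|\ge c\ell^{1/16}$. Thus $\tau_0$ passes at $b^*$ whenever it was retained. With probability at least $\Phi(x)-o(1)$,

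$$\widehat b\le b^*\qquad\text{and}\qquad|\widetilde k-\tau_0|<\widehat w.\tag{13}$$

**IV. The mean change-point.** Let $g_\pm$ be the Taylor polynomials of degree $m-1$ of $t\mapsto f_\pm(t/n)$ at $\tau_0$, and put $g_\circ=g_+-g_-$. Then $g_\circ(\tau_0)=\kappa$. On $|t-\tau_0|\le n$ we have $|g_\circ|\le C$ and $|g_\circ'|\le C/n$.

With $H$ as in Lemma B.2, let $d$ be the unique solution of $dH(d)^2=u$. It is deterministic, and

$$cu\le d\le u/\kappa^2=o(b_0).$$

We may assume $d\ge M$, since (a) is trivial for bounded $u$ after enlarging $C$.

By (3), $\epsilon$ satisfies the inequality in (4) with $\eta_0/2$, simultaneously for all $0\le j\le n$, with probability at least $1-C/u$. On (13), the Taylor remainders in the refinement window are at most

$$L(3w_{b^*}/n)^{m-1/2}\le C\ell^{-1/16}\kappa_n\le\eta_0H(d)/2 .$$

Lemma B.2 is deterministic, so it applies to this random window. It gives $|\widehat\tau_0-\tau_0|\le d\le u/\kappa^2$.

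**V. The jump size.** By Kolmogorov's inequality, $|S_\epsilon(\tau_0,j)|\le\sqrt{ub_0}$ for all $|j-\tau_0|\le2b_0$, with probability at least $1-C/u$.

On the two windows defining $\widehat\kappa$, subtract $g_-$ up to $\widehat\tau_0$ and $g_+$ after it. Three terms remain: the noise, Taylor remainders of size $Cb_0^{-1/2}$, and at most $d$ misassigned values of size at most $H(d)$. Since $dH(d)=\sqrt{ud}\le\sqrt{ub_0}$, all partial sums are at most $C\sqrt{ub_0}$. Lemma B.1 gives

$$|\widehat\kappa-g_\circ(\widehat\tau_0)|\le C\sqrt{u/b_0}=C\sqrt u\,n^{-(2m-1)/(4m)}.$$

Moreover,

$$|g_\circ(\widehat\tau_0)-\kappa|\le C\min\{d/n,\sqrt{u/d}\}\le C\min\{u/(n\kappa^2),(u/n)^{1/3}\}.$$

This proves (a).

**VI. The mean function.** Let $\bar\mu$ be the projection of $\mu$ on $\mathcal F_{\tau_0}$. Summing (2) over the pieces gives $\|\bar\mu-\mu\|_2^2\le CnN_f^{-2m}\le CN_f$.

Let $\Pi_k$ be the projection on the piecewise polynomials with cuts at the grid, at $\tau_0$ and at $k$. The least squares property gives

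$$\|\widehat\mu-\mu\|_2^2\le\|\bar\mu-\mu\|_2^2+2\max_k\|\Pi_k\epsilon\|_2\,\|\widehat\mu-\bar\mu\|_2 .$$

Hence $\|\widehat\mu-\mu\|_2\le\|\bar\mu-\mu\|_2+2\max_k\|\Pi_k\epsilon\|_2$.

The cut at $k$ creates at most two new pieces. Each has an endpoint among the $O(N_f)$ fixed cuts $t$, which include $0$, $\tau_0$ and $n$. By Lemma B.1, or directly for pieces with fewer than $M$ points,

$$\|\Pi_k\epsilon\|_2^2\le\|\Pi_{\tau_0}\epsilon\|_2^2+C\max_t\max_{j\ne t}\frac{S_\epsilon(t,j)^2}{|j-t|}.$$

The first term has mean $O(N_f)$. Doob's inequality on dyadic ranges gives $E\max_jS_\epsilon(t,j)^4/|j-t|^2\le C\ell$, so the second term is $O_P(\sqrt{N_f\ell})$. Thus $\|\widehat\mu-\mu\|_2^2=O_P(N_f)$, which completes (b). □

### B.4 Proof of Corollary 4.1

For each $x$, the ratio $\kappa_n(x;s,R)/\kappa_n(0;s,R)$ tends to one uniformly over $n^\rho\le R\le n$. The stated configurations therefore lie in $\Theta_n(x)$ for large $n$. Let $x$ and $u$ tend to infinity in Theorem 4.1(a), and use part (b) for $\widehat\tau_1$. □

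### B.5 Proof of Theorem 4.2

Let $k^*=\lfloor n/2\rfloor$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. All constructions below have Gaussian errors.

**Part (a).** Since $\mathcal M_n(\underline\kappa)\subset\Theta_n(x)$, Theorem 4.1 shows that $\widehat\tau_0$ succeeds with probability at least $\Phi(x)-o(1)$. For the converse we use the truncated second moment method (see Ingster & Suslina, 2003).

*The alternatives.* Fix $x'>x$. Define $z$ and $h$ as in (8), with $(x',\sigma,R_n)$ in place of $(x,s,R)$. Put

$$R'=\max(\sqrt{d_nR_n},R_n/\ell),\qquad\gamma=\lceil3\ell^2nh\rceil,\qquad N=\lfloor R'/\gamma\rfloor,\qquad k_j=k^*-j\gamma .$$

Then $d_n=o(R')$ and $R'=o(R_n)$. Also $\log N=z^2/2+O(\log\ell)$, so $z':=\sqrt{2\log N}=z+o(1)$. For $1\le j\le N$, take $\tau_0=k_j$ and the mean function

$$f_j(t)=(1-1/\ell)\sqrt{m/a}\,Lh^{m-1/2}\,\psi(v)\chi(v/\ell^2),\qquad v=(t-k_j/n)/h.$$

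Its jump is $(1-1/\ell)\kappa_n(x';\sigma,R_n)$. This is at least $\underline\kappa$, because $\kappa_n(x';\sigma,R_n)/\underline\kappa-1$ is of order $\ell^{-1/2}$.

Extend each branch across $k_j/n$ by its Taylor polynomial of degree $m-1$, whose coefficients are $O(h^{1/2})$. By Lemma A.1,

$$J(f_-)+J(f_+)=(1-1/\ell)^2L^2\{1+O(e^{-c\ell^2})\}\le L^2,$$

so (A2) holds. The mean vectors have disjoint supports to the left of $k^*$. By (8) and a Riemann sum, their common Euclidean norm divided by $\sigma$ is

$$\nu=(z+x')\{1+O(1/\ell)\}=z'+x'+o(1).$$

*The variance change.* If $D\ge\Delta^{-2}$, then $R'\le D$, and $\tau_1=k^*$ is admissible for every $j$. Otherwise $R_n\le\Delta^{-2}$, and we take $\tau_1=k_j$. Moving this variance change to $k^*$ costs a Kullback–Leibler divergence of at most $CR'\Delta^2=o(1)$. By Pinsker's inequality, in both cases it suffices to study the laws $P_j$ with mean $f_j$ and $\tau_1=k^*$.

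*The likelihood ratios.* Let $P_0$ have mean zero and the same variances. Then $dP_j/dP_0=\exp(\nu X_j-\nu^2/2)$, where the $X_j$ are independent $N(0,1)$ variables under $P_0$. Put $\Lambda_j=(dP_j/dP_0)1\{X_j\le z'\}$. We have

$$E_0\Lambda_j=\Phi(z'-\nu)\to1-\Phi(x'),\qquad\frac{E_0\Lambda_j^2}N=\frac{e^{\nu^2}\Phi(z'-2\nu)}N\le\frac{e^{-(\nu-z')^2}}{2\nu-z'}\to0.\tag{14}$$

For any estimator $\widetilde\tau$, let $\mathcal E_j=\{|\widetilde\tau-k_j|\le d_n\}$. Then

$$\frac1N\sum_jP_j(\mathcal E_j)\le\Phi(\nu-z')+E_0\Big[\frac1N\sum_j\Lambda_j1_{\mathcal E_j}\Big].$$

Divide the indices into a fixed number $g$ of consecutive groups of nearly equal size. At any outcome, the indices for which $\mathcal E_j$ occurs form a run of length at most $1+2d_n/\gamma=o(N)$. This run meets at most two groups.

By (14), each group sum of $\Lambda_j/N$ has mean at most $1/g+o(1)$ and variance $o(1)$. The last expectation is therefore at most $2/g+o(1)$, uniformly in $\widetilde\tau$. Let $n\to\infty$, then $g\to\infty$, and finally $x'\downarrow x$.

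**Part (b).** Two laws with divergence at most $C$ cannot be tested with total error below $e^{-C}/2$, by the Bretagnolle–Huber inequality. It suffices to give admissible pairs with bounded divergence and the required separation. Take $f_-=0$ throughout.

1. For $\tau_0$, take $f_+=\underline\kappa$ and move $\tau_0$ from $k^*$ by $\lceil\underline\kappa^{-2}\rceil$. The divergence is at most $C\underline\kappa^2\lceil\underline\kappa^{-2}\rceil\le C$.
2. For $\tau_1$, move it from $k^*$ by $\lceil\Delta^{-2}\rceil$. The divergence is at most $C\Delta^2\lceil\Delta^{-2}\rceil\le C$.
3. For the first term of $r_n$, take $\tau_0=k^*$ and compare $f_+=\underline\kappa$ with $f_+(t)=\underline\kappa+cb_0^{-1/2}\chi((nt-k^*)/b_0)$. For small $c$, (A2) holds. The divergence is bounded, and the jumps differ by $cb_0^{-1/2}$.
4. The second term of $r_n$ matters only for $m\ge2$. Take $f_+(t)=\underline\kappa+t-k^*/n$, so that $J(f_+)=0$. Compare $\tau_0=k^*$ with $\tau_0=k^*+j$, where $j=\lceil\min(\underline\kappa^{-2},n^{2/3})\rceil$. The divergence is at most $Cj(\underline\kappa+j/n)^2\le C$, and the jumps differ by $j/n$. □

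### B.6 Proof of Theorem 4.3

**Part (a).** Under $H_0$, (11) still holds, and (12) holds at every $k$ with $\kappa=0$. The probability of rejection therefore tends to zero. Under the alternative, (13) gives power at least $\Phi(x)-o(1)$.

Conversely, take the laws of Section B.5 and put $\bar\Lambda=N^{-1}\sum_j\Lambda_j$. Every test $\varphi$ has total error at least

$$E_0\{\varphi+(1-\varphi)\bar\Lambda\}-o(1)\ge E_0\min(1,\bar\Lambda)-o(1).$$

By (14), this tends to $1-\Phi(x')$. Let $x'\downarrow x$.

**Part (b).** Put $\zeta^2=\log(e+R_n/b_0)$ and $w=b_0\zeta^{1/m}$. Then $\kappa_n^\circ=(w/n)^{m-1/2}=\zeta/\sqrt w$.

For the upper bound, maximize $|V^{\rm all}_w(k)|$ over all $k\in[w,n-w]$ with $|k-\widehat\tau_1|\le(u+1)R_n$. The bound (7) holds under both hypotheses. So, except with probability $C/u$, the scanned set lies within $(2u+1)R_n$ of $\tau_1$ and, under the alternative, contains $\tau_0$.

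The $w$-neighborhood of this deterministic range is covered by $Cue^{\zeta^2}$ intervals of length $w$. Apply Lemma B.3 with $t=t_*\zeta$, followed by Lemma B.1. The noise in the scan is then at most $Ct_*\kappa_n^\circ$, except with probability $Cu\exp\{\zeta^2(1-t_*^2/2)\}+o(1)$.

By (2), the signal part is at most $C\kappa_n^\circ$ everywhere under $H_0$. Under the alternative it is within $C\kappa_n^\circ$ of $\kappa$ at $\tau_0$. Choose $u$, then $t_*$, then $A_2$ large. Rejecting when the maximum exceeds $A_2\kappa_n^\circ/2$ gives total error at most $\alpha$.

For the lower bound, fix a small $c_1\in(0,1/2-c_0)$ and put

$$N=1+\lfloor c_1R_n/\lceil w\rceil\rfloor\ge c\,c_1e^{\zeta^2}/\zeta,\qquad k_j=k^*-(j-1)\lceil w\rceil .$$

For $1\le j\le N$, take $\tau_0=k_j$, $f_+=0$ and $f_-(t)=A_1\kappa_n^\circ\chi((nt-k_j)/w)$. Then $J(f_-)\le CA_1^2$, so (A2) holds for small $A_1$. Choose $\tau_1$ as in Section B.5. Moving it to $k^*$ now costs at most $C\sqrt{c_1}$ in total variation.

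The mean vectors have disjoint supports, and their common squared norm divided by $\sigma^2$ is $\nu^2\le CA_1^2\zeta^2$. For small $A_1$, the chi-square divergence of their uniform mixture from $P_0$ is

$$\frac{e^{\nu^2}-1}N\le\frac{CA_1^2\zeta^3e^{-\zeta^2/2}}{c_1}\le\frac{CA_1^2}{c_1}.$$

Every test therefore has total error at least $1-C\sqrt{c_1}-CA_1/\sqrt{c_1}$. Choose $c_1$ small, and then $A_1$ small. □
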